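# The Price of Robustness to Near-Unit Roots in a Cointegrated VAR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for cointegrating coefficients can be made robust to roots that are only close to unity. Simulations with one common trend suggest that this costs little when the roots are exactly unity. We determine the order of that cost for every number $q$ of trends, for a single coefficient in a Gaussian VAR under local-to-unity asymptotics. Let $\omega$ be the long-run multiple correlation between the equilibrium error and the trend innovations. At exact unit roots, robustness multiplies the shortest attainable length by a factor of order $\{1+\Delta_q\omega^2/(1-\omega^2)\}^{1/2}$. Suppose the standardised local-to-unity matrix is required to be normal, with eigenvalues within an angle $\vartheta$ of the negative real axis. Then $\Delta_q$ has order $1$, $\log\log q$ or $\log q$, according as $\vartheta$ is less than, equal to or greater than $\pi/3$. The order is also $\log q$ if the matrix is merely diagonalisable, or is unrestricted.

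## 1 Introduction

Efficient inference in a cointegrated vector autoregression (VAR) uses the knowledge that $q$ of its roots equal one (Johansen, 1995). Elliott (1998) showed that errors of order $1/n$ in those roots suffice to invalidate it. Duffy and Simons (2023; henceforth DS) responded by defining quasi-cointegrating relationships, which stay identified when the dominant roots leave unity. They also constructed tests that treat those roots as nuisance parameters, and reported that little power is lost when the roots are exactly one.

The evidence for this last finding is a simulation with one common trend, in which the nuisance parameter is a scalar. With $q$ trends it is a $q\times q$ matrix, which DS suggest restricting to be symmetric or normal, in preference to merely diagonalisable. Can the cost of robustness be kept small for all $q$, by their method or by any other? And does the choice among these restrictions matter?

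We answer both questions for a single cointegrating coefficient in the Gaussian VAR. Coverage is required along every local-to-unity sequence in a given class, and length is evaluated at exact unit roots. The sample size diverges with $q$ held fixed. Our upper and lower bounds agree up to constants that do not depend on $q$ or on the parameters of the VAR (Theorem 3.1).

For a given degree of endogeneity, and with the trend innovations standardised, the price of robustness is bounded in $q$ over symmetric matrices. Over normal matrices it grows like $\sqrt{\log q}$, and dropping all restrictions does not raise that order. Between the symmetric and normal classes there is a sharp threshold, at an angle of $\pi/3$ between the local roots and the negative real axis. Where the price diverges, it is large enough to remove almost all power. For large $q$ there are unit root alternatives that a non-robust test detects almost certainly, but against which every robust test has power close to its level (Theorem 3.2).

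These results come from a testing problem for Ornstein–Uhlenbeck processes. We ask how large one entry of the drift matrix can be while the path remains hard to distinguish from a $q$-dimensional Brownian motion. Without restrictions on the matrix, the answer has order $\sqrt{q\log q}$ (Theorem 3.3).

Section 2 sets out the model and Section 3 the results. All proofs are in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ the Frobenius, Hilbert–Schmidt or $L^2$ norm. TV is total variation distance, and $\rightsquigarrow$ is weak convergence. We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ depending at most on the quantities $\alpha$, $\epsilon$ and $\vartheta$ below, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 A VAR with several roots near unity

### 2.1 Model and assumptions

We observe the $p$-vectors $y_1,\dots,y_n$, where
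$$y_t=d_0+d_1t+x_t,\qquad x_t=\sum_{l=1}^k\Phi_lx_{t-l}+\varepsilon_t .$$
Write $\boldsymbol\Phi=(\Phi_1,\dots,\Phi_k)$, and call the zeros of $\det(\lambda^kI-\sum_l\Phi_l\lambda^{k-l})$ its roots. Let $p=r+q$ with $r,q\ge1$. We work near reference coefficients $\boldsymbol\Phi_0$.

**Assumption DGP.**

- **DGP1.** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and $x_t=0$ for $t\le0$.
- **DGP2.** $\boldsymbol\Phi_0$ has $q$ roots equal to one, and its other roots have modulus less than one. Its matrix $I-\sum_l\Phi_l$ has the same row space as $[I_r,\,-A_0]$, for some $A_0\in\mathbb R^{r\times q}$.

For $\boldsymbol\Phi$ near $\boldsymbol\Phi_0$ there are unique matrices $A$ and $\Lambda$ such that the eigenvalues of $\Lambda$ are the $q$ dominant roots and
$$\begin{bmatrix}A\\ I_q\end{bmatrix}\Lambda^k=\sum_{l=1}^k\Phi_l\begin{bmatrix}A\\ I_q\end{bmatrix}\Lambda^{k-l}.$$
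Both depend smoothly on $\boldsymbol\Phi$ (DS, Lemma B.1). The rows of $[I_r,\,-A]$ are the quasi-cointegrating relationships. Our target is one entry $a_{ij}$ of $A$.

Let $\Omega$ be the long-run variance, under $\boldsymbol\Phi_0$, of the $r$ equilibrium errors and the $q$ trend innovations. It is positive definite and is given in Appendix A. Denote its blocks by $\Omega_{yy},\Omega_{yz},\Omega_{zy},\Omega_{zz}$, and put
$$\sigma^2=(\Omega_{yy})_{ii}(\Omega_{zz}^{-1})_{jj},\qquad \omega^2=(\Omega_{yz}\Omega_{zz}^{-1}\Omega_{zy})_{ii}/(\Omega_{yy})_{ii}.$$
Then $0\le\omega<1$. We assume throughout that $\omega>0$, since Elliott's problem does not arise otherwise. Let $u$ and $v$ be the unit vectors in the directions of $\Omega_{zz}^{-1/2}\Omega_{zy}e_i$ and $\Omega_{zz}^{-1/2}e_j$.

**Assumption LOC.** For some $B=(b_{ij})\in\mathbb R^{r\times q}$ and $C\in\mathbb R^{q\times q}$, the coefficients $\boldsymbol\Phi_n$ satisfy
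$$A=A_0+n^{-1}B,\qquad \Lambda=I_q+n^{-1}\Omega_{zz}^{1/2}C\,\Omega_{zz}^{-1/2}.$$
Their companion matrix agrees with that of $\boldsymbol\Phi_0$ on the latter's stable invariant subspace.

This determines $\boldsymbol\Phi_n$ for large $n$. We write $\mathbb P_{n,B,C}$ for the law of the sample. Exact unit roots correspond to $C=0$.

### 2.2 Parameter spaces for the near-unit roots

For $0\le\vartheta\le\pi/2$, let $\mathscr N_\vartheta$ be the set of real normal matrices whose nonzero eigenvalues $z$ satisfy $|\arg(-z)|\le\vartheta$. Thus $\mathscr N_0$ consists of the negative semidefinite symmetric matrices, and $\mathscr N_{\pi/2}$ of the normal matrices with eigenvalues in the closed left half-plane. Let $\mathscr R$ be the set of diagonalisable matrices with real, nonpositive eigenvalues.

The angle limits how cyclical the trends may be. Asymptotically, a root $1+z/n$ with $|\arg(-z)|=\vartheta$ generates a cycle whose period is $2\pi/(\log2\,\tan\vartheta)$ times its half-life. At $\vartheta=\pi/3$ this ratio is about $5.2$.

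We impose these restrictions on the standardised matrix $C$, which DS denote by $C_*$. They impose symmetry or normality on $\Lambda$ itself. The two conventions agree when $\Omega_{zz}\propto I_q$. Diagonalisability does not depend on the convention.

### 2.3 Connections to the literature

For one persistent regressor, Cavanagh, Elliott and Stock (1995) study the power lost by conservative tests, and Jansson and Moreira (2006) derive conditional power envelopes. Elliott, Müller and Watson (2015) compute numerical power bounds, by the method that DS adapt. Müller and Watson (2013) bound the power of tests that must be valid for trends much more general than a VAR permits.

For several trends, Holberg and Ditlevsen (2023) construct confidence sets that are uniformly valid in fixed dimension. Their coverage requirement extends into the stationary region, which ours does not. Onatski and Wang (2018) let the dimension grow, but study tests of cointegrating rank. We know of no earlier result on how the least possible cost of robustness depends on $q$.

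Several of our techniques are borrowed. Bounding the length of an interval at one parameter through its coverage at others follows Low (1997); see Cai and Guo (2017) for high-dimensional regression. Hiding an alternative in random directions is familiar from Ingster and Suslina (2003) and Onatski, Moreira and Hallin (2013). Projections of the data on deterministic functions are used by Müller and Watson (2013) and Phillips (2014).

## 3 Bounds on inference

### 3.1 Formulation of the problem

Fix $\alpha\in(0,1/3)$ and a set $\mathscr C\subset\mathbb R^{q\times q}$ containing zero. Let $\mathcal W(\mathscr C)$ be the infimum of the numbers $w$ for which some sequence of intervals $\mathcal I_n$ satisfies
$$\liminf_n\mathbb P_{n,B,C}\{a_{ij}\in\mathcal I_n\}\ge1-\alpha\quad\text{for all }B\text{ and all }C\in\mathscr C,\tag{3.1}$$
$$\liminf_n\mathbb P_{n,B,0}\{n\cdot\operatorname{length}(\mathcal I_n)\le w\}\ge1-\alpha\quad\text{for all }B.\tag{3.2}$$
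The *price of robustness* over $\mathscr C$ is $\mathcal W(\mathscr C)/\mathcal W(\{0\})$.

The intervals may depend on $(\boldsymbol\Phi_0,\Sigma,d_0,d_1)$, which strengthens our lower bounds. The intervals that attain our upper bounds use none of this information.

We consider three cases.

| Case | Parameter space $\mathscr C$ | $\Delta_q$ |
|---|---|---|
| (i) | $\mathscr N_\vartheta$ with $0\le\vartheta<\pi/3$ | $1$ |
| (ii) | $\mathscr N_{\pi/3}$ | $\log\log(16q)$ |
| (iii) | any set containing $\mathscr R$, or containing $\mathscr N_\vartheta$ with $\vartheta>\pi/3$ | $\log(3q)$ |

Case (iii) includes $\mathscr C=\mathbb R^{q\times q}$.

### 3.2 Length and power

**Theorem 3.1.** *Suppose DGP and LOC hold. For every $q\ge1$,*
$$\mathcal W(\{0\})\asymp\sigma\sqrt{q(1-\omega^2)},$$
*and in each of cases (i)–(iii),*
$$\frac{\mathcal W(\mathscr C)}{\mathcal W(\{0\})}\asymp\left(1+\frac{\omega^2}{1-\omega^2}\,\Delta_q\right)^{1/2}.$$
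*The implied constants depend only on $\alpha$ and $\vartheta$.*

Symmetry therefore keeps the price bounded in $q$, although it leaves $q(q+1)/2$ nuisance parameters. A real matrix is symmetric exactly when it is normal and has real eigenvalues. Neither property alone improves on the order obtained with no restriction.

Say that a test has *level $\alpha$ over $\mathscr C$* if the limit superior of its rejection probability is at most $\alpha$ for every $(B,C)$ in the null with $C\in\mathscr C$.

**Theorem 3.2.** *Suppose DGP and LOC hold, take any of cases (i)–(iii), and let $\epsilon\in(0,1)$. There is a $\kappa=\kappa(\alpha,\epsilon,\vartheta)$ with the following property. If $\omega^2\Delta_q/(1-\omega^2)\ge\kappa$, there is a $b$ such that, for testing $b_{ij}=b$ against $\mathbb P_{n,0,0}$:*

*(a) some test of level $\alpha$ over $\{0\}$ has limiting power at least $1-\epsilon$;*

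*(b) every test of level $\alpha$ over $\mathscr C$ has limiting power at most $\alpha+\epsilon$.*

In cases (ii) and (iii), the condition holds for any given $\omega$ once $q$ is large. There is no conflict with the power curves of DS, which are for $q=1$ and $\omega\le0.5$.

### 3.3 Separation in the limiting experiment

Let $P_C$ be the law of the $q$-dimensional process
$$dZ=CZ\,dt+dW,\qquad Z(0)=0,\qquad t\in[0,1],\tag{3.3}$$
where $W$ is a standard Brownian motion. Let $\bar Z$ be its residual from projection on affine functions of $t$, and $\bar H=\int\bar Z\bar Z^\top$.

Hats will denote the plug-in estimators obtained by fitting the VAR by least squares, with an intercept and trend. Imposing unit roots leads to the estimator
$$\tilde A=\hat A-\hat\Omega_{yz}\hat\Omega_{zz}^{-1}(\hat\Lambda-I_q).$$
By Lemma A.1, under $\mathbb P_{n,B,C}$,
$$n(\tilde a_{ij}-a_{ij})\rightsquigarrow-\sigma\omega\,u^\top Cv+\sigma\{(1-\omega^2)\,v^\top\bar H^{-1}v\}^{1/2}\,\mathsf N,\tag{3.4}$$
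where $\mathsf N$ is standard normal and independent of $Z$. The question is thus how large the bias term $u^\top Cv$ can be without being detected.

**Theorem 3.3.** *Take any of cases (i)–(iii), any $\epsilon\in(0,1)$, and unit vectors $u,v\in\mathbb R^q$.*

*(a) There is a prior on $\mathscr C$ under which $u^\top Cv$ is a constant of modulus $\gtrsim\sqrt{q\Delta_q}$, and whose mixture of the laws $P_C$ is within $\epsilon$ of $P_0$ in total variation.*

*(b) There is a continuous functional $\mathcal T(Z;u,v)$, unchanged by adding an affine function to $Z$, such that $P_0\{\mathcal T<1\}\ge1-\epsilon$ and*
$$C\in\mathscr C,\quad P_C\{\mathcal T\le1\}>\epsilon\quad\Longrightarrow\quad|u^\top Cv|\lesssim\sqrt{q\Delta_q}.$$
*Moreover, $\|\bar H^{-1}\|\lesssim q$ whenever $\mathcal T\le1$.*

The matrices used in part (a) are diagonalisable, and their nonzero eigenvalues have negative real parts. The lower bounds thus involve neither explosive nor $I(2)$ behaviour. The simplest construction that yields a logarithm is the following.

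**Example 3.1.** Let $m_1,\dots,m_J$ be the powers of two in $[q^{4/5},q^{9/10}]$, and $M=\operatorname{diag}(m_1,\dots,m_J)$. Given $c>0$, define $w\in\mathbb R^J$ by $w_l=\{c/(2Jm_l)\}^{1/2}$, and put $\theta=2Mw$. Consider a scalar $Z_0$ and a $J$-vector $V$ satisfying
$$dZ_0=\theta^\top R\,dt+dW_0,\qquad dV=(w\theta^\top-M)R\,dt+dW_V,\qquad R=V-wZ_0 .$$
The drift matrix has the distinct real eigenvalues $0,-m_1,\dots,-m_J$.

The coefficient of $Z_0$ in its own drift is $-c$. However, feedback through $V$ almost cancels this mean reversion, so that $Z_0$ alone is nearly a Brownian motion. If $V$ is placed in random directions of $\mathbb R^q$, each of the $J$ time scales contributes about $(c/J)^2/q$ to the evidence against $P_0$. The total is small when $c$ is small relative to $\sqrt{qJ}\asymp\sqrt{q\log q}$. Lemmas C.1 and C.4 make this precise. ∎

### 3.4 Confidence intervals

Let $Z_n$ interpolate linearly on $[0,1]$ the $n$ vectors $n^{-1/2}\hat\Omega_{zz}^{-1/2}[0,I_q]y_t$. The upper bounds in Theorem 3.1 are attained, for a suitable $\kappa=\kappa(\alpha,\vartheta)$, by
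$$\mathcal I_n=\begin{cases}\tilde a_{ij}\pm n^{-1}\kappa\hat\sigma\sqrt{q(1-\hat\omega^2+\hat\omega^2\Delta_q)}&\text{if }\mathcal T(Z_n;\hat u,\hat v)\le1,\\ \mathbb R&\text{otherwise.}\end{cases}\tag{3.5}$$
To avoid reporting the whole line, one may halve $\alpha$ and intersect (3.5) with any other interval of coverage $1-\alpha/2$. This does not affect the order of the length.

## 4 Conclusion

For one cointegrating coefficient in a Gaussian VAR, and a given $\omega$, the price of robustness at exact unit roots is bounded in the number of trends over $\mathscr N_\vartheta$ if and only if $\vartheta<\pi/3$. Over normal or diagonalisable matrices, no procedure can keep it bounded. The growth is slow, however: order $\sqrt{\log q}$ suffices even with no restriction on the local-to-unity matrix.

These results concern orders of magnitude. Our constants are large, and (3.5) is meant to show attainability, not to be used in practice. Exact constants remain open, as does a theory in which $q$ grows jointly with $n$.

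## 5 References

Cai, T. T., and Z. Guo (2017): "Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity," *Annals of Statistics*, 45, 615–646.

Carbery, A., and J. Wright (2001): "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

Cavanagh, C. L., G. Elliott, and J. H. Stock (1995): "Inference in models with nearly integrated regressors," *Econometric Theory*, 11, 1131–1147.

Davidson, K. R., and S. J. Szarek (2001): "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Duffy, J. A., and J. R. Simons (2023): "Cointegration without unit roots," arXiv:2002.08092, version of April 2023.

Elliott, G. (1998): "On the robustness of cointegration methods when regressors almost have unit roots," *Econometrica*, 66, 149–158.

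Elliott, G., U. K. Müller, and M. W. Watson (2015): "Nearly optimal tests when a nuisance parameter is present under the null hypothesis," *Econometrica*, 83, 771–811.

Holberg, C., and S. Ditlevsen (2023): "Uniform inference for cointegrated vector autoregressive processes," arXiv:2306.03632.

Ingster, Yu. I., and I. A. Suslina (2003): *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jansson, M., and M. J. Moreira (2006): "Optimal inference in regression models with nearly integrated regressors," *Econometrica*, 74, 681–714.

Johansen, S. (1995): *Likelihood-Based Inference in Cointegrated Vector Autoregressive Models*. Oxford University Press.

Low, M. G. (1997): "On nonparametric confidence intervals," *Annals of Statistics*, 25, 2547–2554.

Marcus, M. B., and G. Pisier (1981): *Random Fourier Series with Applications to Harmonic Analysis*. Princeton University Press.

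Müller, U. K., and M. W. Watson (2013): "Low-frequency robust cointegration testing," *Journal of Econometrics*, 174, 66–81.

Onatski, A., M. J. Moreira, and M. Hallin (2013): "Asymptotic power of sphericity tests for high-dimensional data," *Annals of Statistics*, 41, 1204–1231.

Onatski, A., and C. Wang (2018): "Alternative asymptotics for cointegration tests in large VARs," *Econometrica*, 86, 1465–1478.

Phillips, P. C. B. (2014): "Optimal estimation of cointegrated systems with irrelevant instruments," *Journal of Econometrics*, 178, 210–224.

Trefethen, L. N., and J. A. C. Weideman (2014): "The exponentially convergent trapezoidal rule," *SIAM Review*, 56, 385–458.

# Appendices

## A The limiting experiment

Let $\mathbf R$ stack $k$ copies of $[A_0^\top,I_q]^\top$. Let $\mathbf L$ be such that $\mathbf R\mathbf L^\top$ is the spectral projection of the companion matrix of $\boldsymbol\Phi_0$ at the eigenvalue one. Let $\mathbf x_t$ stack $x_t,\dots,x_{t-k+1}$. We use three facts from DS (Lemmas A.4, B.2, B.3 and C.1, and Theorem 3.2(i) with its proof).

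1. At $\boldsymbol\Phi_0$, the differentials satisfy $\left[\begin{smallmatrix}dA\\ d\Lambda\end{smallmatrix}\right]=K(d\boldsymbol\Phi)\mathbf R$. The matrix $K$ is nonsingular and is given by a formula continuous in the VAR coefficients. We have $\Omega=K\Sigma K^\top$.
2. Under $\boldsymbol\Phi_0$, $\mathbf L^\top\mathbf x_t$ consists of the last $q$ entries of $\sum_{s\le t}K\varepsilon_s$. It differs from $[0,I_q]x_t$ by a linear function of a stable autoregression.
3. Under $\boldsymbol\Phi_0$, $\hat{\boldsymbol\Phi}$ and $\hat\Sigma$ are consistent, and jointly
$$n^{-1/2}\sum_{t\le n\cdot}K\varepsilon_t\rightsquigarrow U=\begin{bmatrix}Y\\ \Omega_{zz}^{1/2}Z\end{bmatrix},\qquad n\begin{bmatrix}\hat A-A_0\\ \hat\Lambda-I_q\end{bmatrix}\rightsquigarrow\int dU\,\bar Z^\top\bar H^{-1}\Omega_{zz}^{-1/2},$$
where $U$ is a Brownian motion with variance $\Omega$.

Put $Y^\perp=Y-\Omega_{yz}\Omega_{zz}^{-1/2}Z$ and $\Omega_\perp=\Omega_{yy}-\Omega_{yz}\Omega_{zz}^{-1}\Omega_{zy}$. Let $\mathbb P_{B,C}$ be the law under which $Z$ follows (3.3) and
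$$dY^\perp=\Psi Z\,dt+\Omega_\perp^{1/2}dW^\perp,\qquad\Psi=B\Omega_{zz}^{1/2}-\Omega_{yz}\Omega_{zz}^{-1/2}C,\tag{A.1}$$
with $W^\perp$ a standard Brownian motion independent of $W$.

**Lemma A.1.** *Under $\mathbb P_{n,B,C}$, $\hat\Omega$ is consistent. Also (3.4) holds jointly with the weak convergence of $Z_n$, less an affine function, to $Z\sim P_C$.*

**Lemma A.2.** *Take one prior on $\{(B,0):b_{ij}=0\}$ and another on $\{(B,C):b_{ij}=b,\ C\in\mathscr C\}$. Suppose their mixtures of $\mathbb P_{B,C}$ are at distance $\mathrm{TV}<\epsilon$.*

*(a) There are finitely supported priors on the same sets whose mixtures of $\mathbb P_{n,B,C}$ have limiting distance less than $\epsilon$. A prior that is a point mass may be left unchanged.*

*(b) If $\epsilon\le1-3\alpha$, then $\mathcal W(\mathscr C)\ge|b|$.*

For a process (3.3) with drift matrix $D$, of any dimension, the covariance of $\int f^\top dZ$ and $\int g^\top dZ$ is $\langle f,(I+E)g\rangle$. Here $E$ is the self-adjoint integral operator with kernel
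$$E(t,t')=De^{D(t-t')}\{I+\operatorname{var}(Z(t'))D^\top\},\qquad t>t'.\tag{A.2}$$
For $\operatorname{Re}z<0$, let $M_z$ be the real $2\times2$ matrix of multiplication by $z$. If $z$ is real we also allow the scalar $M_z=z$. Define
$$k_z(t)=\frac{\operatorname{Re}(z^2e^{z|t|})}{2|\operatorname{Re}z|}.$$

**Lemma A.3.** *Let $|\arg(-z)|\le2\pi/5$, and let $E_z$ be the operator (A.2) for $D=M_z$. Then*
$$\|E_z(t,t')\|\lesssim|z|e^{-|z||t-t'|/4}.$$
*For each unit vector $w$, we have $w^\top E_z(t,t')w=-k_z(t-t')-H_z(t,t')$, where $H_z$ is a positive semidefinite kernel with $\|H_z\|_2\lesssim1$.*

*Proof of Lemma A.1.* By LOC, $\boldsymbol\Phi_n-\boldsymbol\Phi_0=(\boldsymbol\Phi_n-\boldsymbol\Phi_0)\mathbf R\mathbf L^\top$. By fact 1,
$$nK(\boldsymbol\Phi_n-\boldsymbol\Phi_0)\mathbf R\,\Omega_{zz}^{1/2}\to\Pi=\begin{bmatrix}B\Omega_{zz}^{1/2}\\ \Omega_{zz}^{1/2}C\end{bmatrix}.$$
Use facts 2 and 3 and the usual convergence to stochastic integrals. Under $\mathbb P_{n,0,0}$, jointly with the limits in fact 3 and over finitely many $(B,C)$,
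$$\log\frac{d\mathbb P_{n,B,C}}{d\mathbb P_{n,0,0}}\rightsquigarrow\int Z^\top\Pi^\top\Omega^{-1}dU-\frac12\int Z^\top\Pi^\top\Omega^{-1}\Pi Z\,dt .\tag{A.3}$$
By Girsanov's theorem the limit is $\log(d\mathbb P_{B,C}/d\mathbb P_{0,0})$. Contiguity and Le Cam's third lemma then transfer each limit to $\mathbb P_{n,B,C}$, as the same functional of $U\sim\mathbb P_{B,C}$. In particular,
$$n(\tilde A-A_0)\rightsquigarrow\int dY^\perp\bar Z^\top\bar H^{-1}\Omega_{zz}^{-1/2}.$$
Substitute (A.1), subtract $B$ and take entry $(i,j)$ to obtain (3.4). ∎

*Proof of Lemma A.2.* (a) By Scheffé's lemma, the limiting likelihood ratio is $L^1$-continuous in $(B,C)$. Each prior can therefore be approximated by a finitely supported one. The likelihood ratios in (A.3) and their limits have mean one, so they are uniformly integrable. Hence distances between finite mixtures converge.

(b) Suppose (3.1) and (3.2) hold. Under the first finite mixture, $\mathcal I_n$ contains $a_{0,ij}$ and has length at most $w/n$ with limiting probability at least $1-2\alpha$. It contains $a_{0,ij}+b/n$ with limiting probability greater than $1-\alpha-\epsilon\ge2\alpha$. These events intersect, so $w\ge|b|$. ∎

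*Proof of Lemma A.3.* We have $M_z+M_z^\top=-2|\operatorname{Re}z|I$ and $\operatorname{var}Z(t)=(1-e^{2t\operatorname{Re}z})I/(2|\operatorname{Re}z|)$. So for $t>t'$,
$$E_z(t,t')=-\frac{M_z^2e^{M_z(t-t')}+(M_ze^{M_zt})(M_ze^{M_zt'})^\top}{2|\operatorname{Re}z|}.$$
The two terms give $k_z$ and $H_z$. The bounds follow from $|\operatorname{Re}z|\ge|z|/4$. ∎

## B A test of exact unit roots

Let $\nu=120$, and let $F_0\neq0$ be smooth with support in $(0,1/(2\nu+1))$. Define
$$F(t)=\sum_{l=0}^{2\nu}(-1)^l\binom{2\nu}{l}F_0\Big(t-\frac l{2\nu+1}\Big),$$
scaled so that $\|F'\|_2=1$. Note that $\int F=0$. For $N\ge1$, integers $0\le l\le N-1$ and $j=0,1,2$, put
$$\xi^j_{N,l}=\sqrt N\int F^{(j)}(Nt-l)\,dZ(t)=-N^{3/2}\int F^{(j+1)}(Nt-l)Z(t)\,dt .$$
Define $\eta^j_{N,l}$ in the same way from $W$. Integration by parts in (3.3) gives
$$\xi^j_{N,l}=\eta^j_{N,l}-N^{-1}C\xi^{j-1}_{N,l},\qquad j=1,2.\tag{B.1}$$

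**Scales.** Let $N_1$ be the least power of two that is at least $\kappa_1q$, where $\kappa_1\ge4$ is a large constant. Let $N_0$ be the least power of two that is at least $4\sqrt q$ and, in case (ii), also at least $q/\log^4(3q)$. Let $\mathcal N$ be the set of powers of two from $N_0$ to $N_1$. In cases (ii) and (iii), $|\mathcal N|\lesssim\Delta_q$. All sums over $N$ are over $\mathcal N$.

**Statistics.** Let $\Xi^j$ be the $q\times N_1$ matrix with columns $\xi^j_{N_1,l}$. Let $\hat g_{j,N}$ and $\check g_{j,N}$ be the averages of
$$\xi^j_{N,l}\,(u^\top\xi^1_{N,l})-\mathbf 1\{j=1\}u\tag{B.2}$$
over $N/4\le l<N/2$ and over $3N/4\le l<N$, respectively. Put $\tau=1/(8\nu)$, $h_N=1/\{(2\nu+1)N\}$, and
$$\nabla_N(t)=Z(t+2h_N)-2Z(t+h_N)+Z(t).$$
We use the following statistics and bounds:
$$\begin{aligned}
T_1&=\|Z(1)-2Z(\tfrac12)+Z(0)\|^2,& b_1&=q,\\
T_2&=\sum_N\frac1\tau\int_0^\tau\{\|\nabla_N(t+2\tau)\|^2-\|\nabla_N(t)\|^2\}\,dt,& b_2&=q^{-1/4},\\
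T_3&=\sum_NN\,u^\top\hat g_{1,N},& b_3&=\sqrt q,\\
T_4&=\sum_NN\sum_{j=0}^2\hat g_{j,N}^\top\check g_{j,N},& b_4&=\sqrt{q|\mathcal N|}.
\end{aligned}$$

Cases (i) and (ii) need one more statistic. In case (i), fix $s\in(\frac12,\frac34]$ with $(1+s)\vartheta<\pi/2$. In case (ii), put $s=\frac12-\frac1{4\log(3q)}$. Let $\chi=\cos\{(1+s)\vartheta\}>0$ and $N_2=\kappa_2\chi^{-4}q$, with $\kappa_2$ a large constant. Define
$$T_5=\int_1^{N_2}N^{s-1}\Big\{1-\frac1{\lfloor N\rfloor}\sum_{l<\lfloor N\rfloor}(u^\top\xi^1_{N,l})^2\Big\}dN,\qquad b_5=\int_1^{N_2}N^{s-3/2}dN .$$

Finally, for a large constant $\kappa_3$, let $\mathcal T$ be the largest of
$$\frac{\|\Xi^1\|}{2\sqrt{N_1}},\qquad 2-\frac{2s_{\min}(\Xi^0)}{\|F\|_2\sqrt{N_1}},\qquad\frac{|T_m|}{\kappa_3b_m},$$
where $s_{\min}$ is the least singular value, and each $T_m$ is computed both with $u$ and with $v$ in place of $u$. This functional is continuous in $(Z,u,v)$, for the uniform norm on $Z$. It is unchanged by adding an affine function to $Z$.

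Call $C$ *accepted* if $P_C\{\mathcal T\le1\}>\epsilon$. Let $g_{j,N}$ be the $P_C$-mean of (B.2) at $l=N/4$. Let $\mu$ and $\mu^*$ be the spectral measures at $u$ of $(CC^\top)^{1/2}$ and $(C^\top C)^{1/2}$. The lemmas below hold equally with $v$ in place of $u$.

**Lemma B.1.** *For suitable constants, $P_0\{\mathcal T<1\}\ge1-\epsilon$. If $\mathcal T\le1$, then $\|\bar H^{-1}\|\lesssim q$.*

**Lemma B.2.** *If $C$ is accepted, then $\|C\|\lesssim q$ and*
$$\Big|\sum_NN\,u^\top g_{1,N}\Big|+\sum_NN\sum_j\|g_{j,N}\|^2\lesssim\sqrt{q|\mathcal N|}.$$

**Lemma B.3.** *If $C$ is accepted, then*
$$\int x\,d\mu\lesssim\int_{x<N_0}x\,d\mu+\sqrt{q|\mathcal N|},\qquad\int x\,d\mu^*\lesssim N_0+\sqrt{q|\mathcal N|}.$$

**Lemma B.4.** *In cases (i) and (ii), an accepted $C\in\mathscr N_\vartheta$ satisfies $\chi\int x^s\,d\mu\lesssim1+b_5$.*

*Proof of Lemma B.1.* Under $P_0$, both $\Xi^1$ and $\Xi^0/\|F\|_2$ have i.i.d. standard normal entries. All singular values of such a matrix are within $\sqrt q+t$ of $\sqrt{N_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Choose $\kappa_1$ so that they lie in $(\sqrt{N_1}/2,\,2\sqrt{N_1})$ with probability at least $1-\epsilon/4$.

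By Chebyshev's inequality, the first claim then follows from $\mathbb E_0T_m^2\lesssim b_m^2$. This is clear for $T_1$.

The process $\|\nabla_N(t)\|^2$ is stationary and $2h_N$-dependent, with variance $8qh_N^2$. So the $N$th term of $T_2$ has mean zero and variance $\lesssim qN^{-3}$. Minkowski's inequality gives $\mathbb E_0T_2^2\lesssim qN_0^{-3}\le b_2^2$.

At each scale, $T_3$ and $T_5$ involve an average of $\asymp N$ independent centred $\chi^2_1$ variables. Minkowski's inequality again gives the bounds.

The statistic $T_4$ is the inner product of two independent copies of the centred vector $(\sqrt N\hat g_{j,N})_{j,N}$. Hence
$$\mathbb E_0T_4^2=\sum_{j,j',N,N'}NN'\,\|\operatorname{cov}(\hat g_{j,N},\hat g_{j',N'})\|_2^2 .$$
Let $N\le N'$. Each weight function at scale $N'$ overlaps only one translate at scale $N$, and their inner product is $\lesssim\sqrt{N/N'}$ in modulus. By the Gaussian fourth moment formula, the covariance of the corresponding terms (B.2) is $c_1I+c_2uu^\top$, with $|c_1|,|c_2|\lesssim N/N'$. There are at most $N'/4$ such pairs, so the covariance of the averages has Frobenius norm $\lesssim\sqrt q/N'$. Thus
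$$\mathbb E_0T_4^2\lesssim q\sum_{N\le N'}N/N'\lesssim q|\mathcal N|.$$

For the second claim, the functions $\sqrt{N_1}F'(N_1t-l)$ are orthonormal and orthogonal to affine functions. Bessel's inequality gives $\bar H\succeq N_1^{-2}\Xi^0\Xi^{0\top}\succeq\|F\|_2^2I/(4N_1)$. ∎

*Proof of Lemma B.2.* A polynomial $T$ of degree at most four in Gaussian variables, with $\mathbb ET^2=1$, satisfies $\mathbb P\{|T|\le x\}\lesssim x^{1/4}$, whatever the number of variables (Carbery and Wright, 2001, Theorem 8). The inequality passes to $L^2$ limits. Acceptance of $C$ therefore implies
$$|\mathbb E_CT_m|\lesssim b_m\quad\text{for each }m.\tag{B.3}$$

*Step 1: the norm of $C$.* Let $\Xi^1_W$ have columns $\eta^1_{N_1,l}$. The event $\|\Xi_W^1\|\le2\sqrt{N_1}$ has probability at least $1-\epsilon$, so it meets $\{\mathcal T\le1\}$. By (B.1), $C\Xi^0=N_1(\Xi^1_W-\Xi^1)$. Hence $\|C\|\le8N_1/\|F\|_2\lesssim q$.

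*Step 2: growth of $e^{Ct}$.* The shocks after time $\frac12$ contribute $\int_0^{1/2}\|e^{Ct}\|_2^2dt$ to $\mathbb E_CT_1$, so this integral is $\lesssim q$. Since $te^{Ct}=\int_0^te^{Cy}e^{C(t-y)}dy$, we get $\|e^{Ct}\|\lesssim q/t$ for $t\le\frac12$. Use Step 1 for $t\le1/q$, and squaring for $t>\frac12$. This gives
$$\sup_{0\le t\le1}\|e^{Ct}\|\lesssim q^2.\tag{B.4}$$

*Step 3: distant shocks have little effect.* We can write $\nabla_N(t)$ as $(I-e^{Ch_N})^2Z(t)$ plus an independent term whose law does not depend on $t$. Therefore
$$\mathbb E_CT_2\ge\sum_N\int_\tau^{2\tau}\|(I-e^{Ch_N})^2e^{Cy}\|_2^2\,dy .$$
By (B.3), for each $N$ there is a $y_N\le2\tau$ with $\|(I-e^{Ch_N})^2e^{Cy_N}\|\lesssim q^{-1/8}$. Raise this matrix to the power $\nu$. Since $\nu y_N\le\frac14$, (B.4) gives
$$\|(I-e^{Ch_N})^{2\nu}e^{Cy}\|\lesssim q^{2-\nu/8}=q^{-13},\qquad\tfrac14\le y\le1.$$

Write $\xi^j_{N,l}=\int_0^{(l+1)/N}G(t)\,dW(t)$. By (B.4), $\|G(t)\|\lesssim q^{5/2}$. For $t\le l/N$, the definition of $F$ gives
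$$G(t)=-\sqrt N\,e^{C(l/N-t)}(I-e^{Ch_N})^{2\nu}\int F_0^{(j+1)}(y)e^{Cy/N}dy .$$
So $\|G(t)\|\lesssim q^{-21/2}$ for $t\le l/N-\frac14$.

For $l\ge N/4$, truncate the stochastic integral to $t\ge l/N-\frac14$. The original and truncated vectors have $L^4(P_C)$ norms $\lesssim q^3$, and their difference has norm $\lesssim q^{-10}$. As $\sum_NN\lesssim q$, Hölder's inequality shows that truncation changes the means of $T_3$ and $T_4$ by $\lesssim q\cdot q^9\cdot q^{-10}=1$.

*Step 4: the means.* After truncation, the law of $(\xi^0_{N,l},\xi^1_{N,l},\xi^2_{N,l})$ does not depend on $l$. Nothing is removed at $l=N/4$, so both averages have mean $g_{j,N}$. They depend on the increments of $W$ over $[0,\frac12]$ and $[\frac12,1]$ respectively, and are thus independent. The truncated $T_3$ and $T_4$ have means $\sum_NNu^\top g_{1,N}$ and $\sum_NN\sum_j\|g_{j,N}\|^2$. Now apply (B.3). ∎

*Proof of Lemma B.3.* Fix $N$, take $l=N/4$, and suppress these subscripts. Put
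$$D=C/N,\qquad X=u^\top(\xi^1-\eta^1),\qquad V_N=\mathbb E_CX^2,\qquad p_j=\mathbb E_C[\eta^jX].$$
Then $\|p_1\|\le\sqrt{V_N}$ and $\|p_2\|\lesssim\sqrt{V_N}$. We derive two lower bounds on $V_N$ and one upper bound.

*First lower bound.* Let $f(t)=\sqrt NF'(Nt-l)$. Then $X=\int\phi^\top dW$, where
$$\phi(t)=\int_t^1f(y)e^{C^\top(y-t)}C^\top u\,dy,\qquad\phi'=-C^\top\phi-fC^\top u .$$
Integrating by parts, $p_2=N^{-1}\int f'\phi=D^\top(p_1+u)$. Multiply by $(I+D^\top D)^{-1/2}$. This matrix and its product with $D^\top$ are contractions, so
$$\int\frac{x^2}{N^2+x^2}\,d\mu=\|(I+D^\top D)^{-1/2}D^\top u\|^2\lesssim V_N.\tag{B.5}$$

*Second lower bound.* The vectors $\eta^1$ and $\eta^2$ are uncorrelated. So (B.1) with $j=2$ gives $g_2=p_2-D(u+g_1)$. Multiplying by $(I+DD^\top)^{-1/2}$,
$$\int\frac{x^2}{N^2+x^2}\,d\mu^*\lesssim V_N+\|g_1\|^2+\|g_2\|^2.\tag{B.6}$$

*Upper bound.* Let $L\ge1$. Write $u=u_1+u_2$, where $u_2$ is the projection of $u$ on the eigenspaces of $(CC^\top)^{1/2}$ with eigenvalue above $LN$. By (B.1), $u^\top\eta^1=u_1^\top(\xi^1+D\xi^0)+u_2^\top\eta^1$. Hence
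$$\mathbb E_C[(u^\top\xi^1)(u^\top\eta^1)]=1+u_1^\top g_1+u_1^\top Dg_0+u_2^\top p_1 .$$
Expanding $X^2$ now gives the identity
$$V_N=-u^\top g_1+2u_2^\top g_1-2u_1^\top Dg_0-2u_2^\top p_1,$$
and so
$$\tfrac12V_N\le-u^\top g_1+\|g_1\|^2+L^2\|g_0\|^2+3\|u_2\|^2+L^{-2}\|D^\top u_1\|^2 .$$
Let $S=\int x\,d\mu$. Summing geometric series gives $\sum_NN\|u_2\|^2\le2S/L$ and $\sum_NN\|D^\top u_1\|^2\le2LS$. By Lemma B.2, with an implied constant free of $L$,
$$\sum_NNV_N\lesssim S/L+L^2\sqrt{q|\mathcal N|}.\tag{B.7}$$

*Conclusion.* If $N_0\le x\le\|C\|$, the largest $N\in\mathcal N$ with $N\le x$ has $N\asymp x$. Therefore $x\lesssim\sum_NNx^2/(N^2+x^2)$. By (B.5),
$$S\lesssim\int_{x<N_0}x\,d\mu+\sum_NNV_N .$$
Insert (B.7), and take $L$ to be a constant large enough to absorb $S/L$. This proves the first claim. It also gives $\sum_NNV_N\lesssim N_0+\sqrt{q|\mathcal N|}$. The second claim follows in the same way from (B.6) and Lemma B.2. ∎

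*Proof of Lemma B.4.* Define $Q(z)=\iint F'(t)F'(t')k_z(t-t')\,dt\,dt'$, with $Q(0)=0$. In the sector, $|k_z(t)|\le|z|e^{-|z||t|/2}$. Hence $|Q(z)|\le\min(4,|z|)$.

Decompose $C$ orthogonally into zero blocks and blocks $M_z$. Let $\mu_z$ be the squared length of the component of $u$ in a block. The blocks evolve independently, and $k_{z/N}(t)=N^{-1}k_z(t/N)$. So Lemma A.3 gives, for every $N$ and $l$,
$$1-\mathbb E_C(u^\top\xi^1_{N,l})^2\ge\sum_z\mu_zQ(z/N).$$

Let $\varphi=\arg(-z)$. We have $\int_0^\infty t^{-s}z^2e^{zt}dt=\Gamma(1-s)(-z)^{1+s}$. By a change of variables,
$$\int_0^\infty N^{s-1}Q(z/N)\,dN=|z|^s\,\Gamma(1-s)\,\frac{\cos\{(1+s)\varphi\}}{2\cos\varphi}\iint\frac{F'(t)F'(t')}{|t-t'|^{1-s}}\,dt\,dt' .$$
The double integral is a Riesz energy. It is positive and continuous in $s\in[\frac14,\frac34]$. So the right side is $\gtrsim\chi|z|^s$.

The range $N<1$ contributes at most $16$ in modulus. The range $N>N_2$ contributes at most $4|z|^s(|z|/N_2)^{1/4}$. Since $|z|\lesssim q$, the latter is at most half the total when $\kappa_2$ is large. Hence
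$$\chi\int x^s\,d\mu=\chi\sum_z\mu_z|z|^s\lesssim16+\mathbb E_CT_5,$$
and (B.3) completes the proof. ∎

## C Undetectable departures from unit roots

Limits in this appendix are along any sequence with $q\to\infty$.

Let $D$ be a square matrix indexed by $0,\dots,J$. Let $E$ be its operator (A.2), with scalar kernels $E_{ij}$. Let $G$ be the $J\times J$ Gram matrix of $E_{10},\dots,E_{J0}$ in $L^2([0,1]^2)$.

Fix a unit vector $e$ in the span of $u$ and $v$, and a subspace of dimension $d=q-2$ orthogonal to both. Let $O=[e,O_1]$, where $O_1$ is a uniformly distributed orthonormal $J$-frame in that subspace. Let $\bar P_D$ be the mixture of $P_C$ over $C=ODO^\top$.

**Lemma C.1.** *$\mathrm{TV}(\bar P_D,P_0)\to0$ if:*

*(a) $J^2=o(\sqrt q)$, $\|E\|=O(1)$ and $\mathbb E_D\int\|DZ\|^2dt=o(q)$;*

*(b) $\|E_{00}\|_2\to0$;*

*(c) $\|G\|_2=o(\sqrt q)$; and*

*(d) $\sum_{i,j\ge1}\|E_{ij}\|_2=o(\sqrt q)$.*

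**Lemma C.2.** *Take $O(\log^3q)$ nonzero points $z_i$ with $|\arg(-z_i)|\le\vartheta\le2\pi/5$, and masses $\mu_i>0$ with $\sum\mu_i=O(q^{-1/4})$. Suppose that*
$$\Big\|\sum_i\mu_ik_{z_i}\Big\|_2\to0,\qquad\sum_{i,j}\mu_i\mu_j\min(|z_i|,|z_j|)^2=o(q),\qquad\sum_i|z_i|^{1/2}=o(\sqrt q).\tag{C.1}$$
*Then some $D\in\mathscr N_\vartheta$ satisfies (a)–(d) and has $D_{00}=\sum\mu_i\operatorname{Re}z_i$.*

The next lemma supplies the cancellation required by the first part of (C.1). This is where the angle $\pi/3$ enters the lower bound.

**Lemma C.3.** *Fix $\vartheta\in[\pi/3,2\pi/5]$. For large $q$ there is a $\delta\in[q^{-1/16},1)$ such that $\log(1/\delta)\asymp\log\log q$ if $\vartheta=\pi/3$, and $\log(1/\delta)\asymp\log q$ otherwise. There are also $O(\log^2q)$ nonzero points $\zeta_l$ with $|\arg\zeta_l|\le\vartheta$, and weights $\beta_l>0$, such that*
$$\sum_l\beta_l\operatorname{Re}\zeta_l=1,\qquad\sum_l\beta_l\lesssim q^{1/8},\qquad\sum_l|\zeta_l|^{1/2}\lesssim\log^2(1/\delta),\qquad\Big\|\sum_l\beta_lk_{-\zeta_l}\Big\|_2\lesssim\delta .$$

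**Lemma C.4.** *If $c=o(\sqrt{q\log q})$, the drift matrix in Example 3.1 satisfies (a)–(d).*

*Proof of Lemma C.1.* Take independent copies $O$ and $\tilde O$, with likelihood ratios $L$ and $\tilde L$ relative to $P_0$. Then $O^\top\tilde O=\operatorname{diag}(1,\Theta)=:\bar\Theta$, where $\Theta$ is distributed as a $J\times J$ corner of a Haar orthogonal matrix of order $d$. Put $t=\|\Theta\|_2$.

*Step 1: a Gaussian comparison.* This argument goes back to Marcus and Pisier (1981). A $d\times d$ standard Gaussian matrix has polar decomposition $QS$, with $Q$ Haar and independent of $S$, and $\mathbb ES=\varsigma I$. We have $\mathbb E\operatorname{tr}S^2=d^2$ and $\mathbb E\operatorname{tr}S^4=d^2(2d+1)$, so Hölder's inequality gives $\varsigma^2\ge d/3$. By Jensen's inequality, for convex $\psi$,
$$\mathbb E\psi(\Theta)\le\mathbb E\psi(\Theta^*/\varsigma),\tag{C.2}$$
where $\Theta^*$ is a $J\times J$ standard Gaussian matrix.

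*Step 2: the cross moment.* Let $X=E\bar\Theta E\bar\Theta^\top$. We claim that if $\|X\|\le\frac12$, then
$$\log\mathbb E_0L\tilde L\le\tfrac12\operatorname{tr}X+\tfrac12\|X\|_2^2.\tag{C.3}$$

Consider finite-dimensional laws $N(0,I+E_1)$ and $N(0,I+E_2)$. We have
$$(I+E_1)^{-1}+(I+E_2)^{-1}-I=(I+E_1)^{-1}(I-E_1E_2)(I+E_2)^{-1}.$$
Suppose $E_1E_2$ has spectral radius below one. Then this symmetric matrix stays nonsingular as $E_1$ and $E_2$ are scaled to zero, so it is positive definite. Gaussian integration gives the cross moment $\det(I-E_1E_2)^{-1/2}$.

Apply this to the increments of $Z$ on dyadic grids. The compressions of $E$ converge in Hilbert–Schmidt norm, and the likelihood ratios converge almost surely. Fatou's lemma gives $\mathbb E_0L\tilde L\le\det(I-X)^{-1/2}$. The series for the logarithm then yields (C.3).

Let $*$ denote the indices $1,\dots,J$. Then
$$\bar\Theta E\bar\Theta^\top=\begin{bmatrix}E_{00}&E_{0*}\Theta^\top\\ \Theta E_{*0}&\Theta E_{**}\Theta^\top\end{bmatrix}.$$
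By (a) and (b), there is a fixed $t_0>0$ such that $\|X\|\le\frac12$ when $t\le t_0$ and $q$ is large.

Put $\varrho_j=\sum_{i\ge1}\|E_{ij}\|_2$ and $\varrho=\sum_{j\ge1}\varrho_j$. The same display gives
$$\|X\|_2^2\le\|E\|^2\big(\|E_{00}\|_2^2+2t^2\|G\|_2+t^4\varrho^2\big),$$
$$\operatorname{tr}X=\|E_{00}\|_2^2+2\langle\Theta,G\rangle+\sum_{i,j,k,l\ge1}\Theta_{jk}\Theta_{il}\operatorname{tr}(E_{ij}E_{kl}).$$
Since $2|\Theta_{jk}\Theta_{il}|\le\Theta_{jk}^2+\Theta_{il}^2$, the last sum is at most $\sum_{j,k}\varrho_j\varrho_k\Theta_{jk}^2$. So uniformly over $t\le t_0$,
$$\log\mathbb E_0L\tilde L\le\langle\Theta,G\rangle+\sum_{j,k}\varrho_j\varrho_k\Theta_{jk}^2+o(1+\sqrt q\,t^2+qt^4).\tag{C.4}$$

*Step 3: truncation.* Let $L^\circ=\min\{L,\exp(\varsigma^2t_0^2/16)\}$. The Kullback–Leibler divergence of $P_C$ from $P_0$ is $\frac12\mathbb E_D\int\|DZ\|^2dt=o(q)$. Also $\mathbb E_C(\log L)^-\le1$. Markov's inequality under $P_C$ gives $\mathbb E_0L^\circ\to1$.

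We now average $\mathbb E_0L^\circ\tilde L^\circ$ over $\Theta$. On $\{t\le q^{-1/4}\}$, the remainder in (C.4) is $o(1)$. By (C.2), this event contributes at most
$$\exp\{o(1)+O((\|G\|_2^2+\varrho^2)/q)\}\to1 .$$
On $\{t>q^{-1/4}\}$, we have $\mathbb E_0L^\circ\tilde L^\circ\le\exp(\varsigma^2t^2/8)$ for large $q$. For $t\le t_0$ this holds because the right side of (C.4) is $o(qt^2)$. For $t>t_0$ it holds by truncation. By (C.2), this event contributes at most
$$e^{-\varsigma^2/(8\sqrt q)}\,\mathbb Ee^{\varsigma^2t^2/4}\le e^{-\varsigma^2/(8\sqrt q)}\,2^{J^2/2}\to0 .$$

Thus the average of $L^\circ$ over $O$ tends to one in $L^2(P_0)$. The average of $L$ therefore tends to one in $L^1(P_0)$. ∎

*Proof of Lemma C.2.* Let $M$ be block diagonal with $2\times2$ blocks $M_{z_i}$, and let $E^M$ be its operator. Let $w$ stack vectors in $\mathbb R^2$ of squared lengths $\mu_i$, and put $P=(I-ww^\top)^{1/2}$. Define
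$$U=\begin{bmatrix}\sqrt{1-\|w\|^2}&w^\top\\ -w&P\end{bmatrix},\qquad D=U\begin{bmatrix}0&0\\0&M\end{bmatrix}U^\top .$$
The matrix $U$ is orthogonal. So $D\in\mathscr N_\vartheta$, $D_{00}=\sum\mu_i\operatorname{Re}z_i$, and
$$E_{00}=w^\top E^Mw,\qquad E_{*0}=PE^Mw,\qquad E_{**}=PE^MP .$$
We check each condition using Lemma A.3.

(a) Schur's test gives $\|E\|\lesssim1$. Also $\mathbb E_D\int\|DZ\|^2dt\lesssim\sum|z_i|=o(q)$.

(b) We have $\|E_{00}\|_2\lesssim\|\sum\mu_ik_{z_i}\|_2+\sum\mu_i\to0$.

(c) We have $\iint\|E_{z_i}(t,t')\|\,\|E_{z_j}(t,t')\|\,dt\,dt'\lesssim\min(|z_i|,|z_j|)$. Since $\|P\|\le1$, $\|G\|_2^2$ is bounded by a multiple of the second sum in (C.1).

(d) The absolute row and column sums of $P$ are at most $1+\sqrt J\|w\|^2=O(1)$. So the sum in (d) is $O(\sum|z_i|^{1/2})$. ∎

*Proof of Lemma C.3.* Put $\ell=\frac14\log q$, and choose the following.

- If $\vartheta>\pi/3$, let $s=\pi/(2\vartheta)-1$, $\gamma=\frac12-s$ and $\delta=e^{-\gamma\ell}$.
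- If $\vartheta=\pi/3$, let $\gamma=\ell^{-1/2}$, $s=\frac12-\gamma$ and $\delta=\sqrt\gamma$.

For large $q$, $0<\gamma\le\frac14$ and $\delta$ has the stated properties. Put $\lambda=\log(1/\delta)$. Define
$$\zeta(x)=\frac1{1+e^{x+\mathrm i\vartheta}},\qquad\Upsilon(x)(t)=e^{(1+s)x}\zeta(x)^2e^{-\zeta(x)t}.$$
On the strip $-\vartheta\le\operatorname{Im}x\le\pi/20$ we have $\operatorname{Re}\zeta\asymp|\zeta|\asymp\min(1,e^{-\operatorname{Re}x})$. So $\Upsilon$ is analytic there, with values in $L^2(0,\infty)$, and
$$\|\Upsilon(x)\|_2\lesssim e^{(1+s)\operatorname{Re}x}|\zeta(x)|^{3/2}\lesssim\min(e^{\operatorname{Re}x},e^{-\gamma\operatorname{Re}x}).\tag{C.5}$$

*The integral.* Shifting the contour to $\operatorname{Im}x=-\vartheta$ gives
$$\int_{\mathbb R}\Upsilon(x)(t)\,dx=e^{-\mathrm i(1+s)\vartheta}\int_0^\infty\frac{y^s}{(1+y)^2}e^{-t/(1+y)}dy .$$
The last integral is positive and at most $\int_0^1y^{-s}e^{-ty}dy\lesssim(1+t)^{s-1}$. Its $L^2$ norm is thus $\lesssim\gamma^{-1/2}$. The factor $\cos\{(1+s)\vartheta\}$ is zero if $\vartheta>\pi/3$, and equals $\sin(\pi\gamma/3)$ if $\vartheta=\pi/3$. In both cases $\|\operatorname{Re}\int\Upsilon\|_2\lesssim\delta$.

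*Discretisation.* Suppose a function is analytic and decays uniformly in $|\operatorname{Im}x|<a$, with $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1).

Apply this to inner products of $\Upsilon$ with unit vectors, taking $a=\pi/20$ and $h=1/(4\lambda)$. By (C.5), the error has norm $\lesssim\gamma^{-1}e^{-3\lambda}\lesssim\delta$. Keep only the nodes $x_l=lh$ in $[-\lambda,\ell]$. This adds an error $\lesssim e^{-\lambda}+\gamma^{-1}e^{-\gamma\ell}\lesssim\delta$.

Put $\zeta_l=\zeta(x_l)$ and $\beta_l=2he^{(1+s)x_l}\operatorname{Re}\zeta_l$. On $t>0$ we have $\sum\beta_lk_{-\zeta_l}=\operatorname{Re}\,h\sum\Upsilon(x_l)$, which has norm $\lesssim\delta$. There are $O(\ell\lambda)$ nodes. Summing geometric series gives
$$\sum\beta_l\lesssim e^{s\ell}\le q^{1/8},\qquad\sum|\zeta_l|^{1/2}\lesssim\lambda/h\lesssim\lambda^2,\qquad\sum\beta_l\operatorname{Re}\zeta_l\asymp1 .$$
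Rescale the weights so that the last sum is one. ∎

*Proof of Lemma C.4.* Put $c_0=c/J=\theta_iw_i$, so that $c_0\lesssim\sqrt q$. Define the kernels $h_i=e^{-m_i|t-t'|}$ for $i\ge1$, and $h_0=c_0\sum_{i\ge1}h_i$. Then
$$\|w\|^2\lesssim q^{-3/10},\qquad\|h_0\|_2\lesssim q^{1/10},\qquad\langle h_i,h_j\rangle\le\frac2{m_i+m_j}\quad(i,j\ge1).$$
As operators, $\|h_i\|\le2/m_i$ and $\|h_0\|\le4\|w\|^2$.

We have $dR=-MR\,dt+dW_V-w\,dW_0$. So $\Gamma(t)=\operatorname{var}R(t)$ has entries
$$\Gamma_{ij}(t)=(\mathbf 1_{i=j}+w_iw_j)\frac{1-e^{-(m_i+m_j)t}}{m_i+m_j}.$$
For $t>t'$, the covariance kernel of the increments of $(Z_0,R)$ is
$$\begin{bmatrix}\theta^\top\\ -M\end{bmatrix}e^{-M(t-t')}\big[\,\Gamma(t')\theta-w,\ \ I+ww^\top-\Gamma(t')M\,\big].$$
Because $\theta=2Mw$, the $i$th entry of $\Gamma(t')\theta-w$ has modulus at most $w_i(e^{-2m_it'}+2\|w\|^2)$. The entries of the second block lie between $0$ and $\mathbf 1_{i=j}+w_iw_j$.

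Now substitute $V=R+wZ_0$. For large $q$ and $i,j\ge1$, we obtain the pointwise bounds
$$\begin{aligned}
|E_{00}|&\le c_0\sum_ie^{-m_i(t+t')}+2\|w\|^2h_0\le2h_0,\\
|E_{i0}|&\le\theta_ih_i+3w_ih_0,\\
|E_{ij}|&\le\mathbf 1_{i=j}\,m_ih_i+4w_iw_j(m_ih_i+m_jh_j+h_0).
\end{aligned}$$

(a) The diagonal terms $m_ih_i$ have operator norm at most $2$. All other terms have operator norm $O(\|w\|)$, and $J\|w\|\to0$. So $\|E\|=O(1)$. The drift has norm $\lesssim\|MR\|$, and $\mathbb E\|MR\|^2\le\sum m_i=o(q)$.

(b) We have $\|E_{00}\|_2\le\|w\|^2(1+2\|h_0\|_2)\lesssim q^{-1/5}$.

(c) The entries of $G$ are dominated by those of the Gram matrix of $\theta_ih_i+3w_ih_0$. In the positive semidefinite order, that matrix is at most twice the sum of the Gram matrices of the two parts. Since $\theta_i^2=2c_0m_i$,
$$\|G\|_2\lesssim c_0\Big(\sum_{i,j}2^{-|i-j|}\Big)^{1/2}+\|w\|^2\|h_0\|_2^2\lesssim\frac c{\sqrt J}+q^{-1/10}=o(\sqrt q).$$

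(d) We have $\sum_{i,j\ge1}\|E_{ij}\|_2\lesssim J^2q^{9/20}=o(\sqrt q)$. ∎

## D Proofs of theorems

*Proof of Theorem 3.3.* **(a).** Let $e$ be the unit vector along $u+v$ if $u^\top v\ge0$, and along $u-v$ otherwise. Then $|(u^\top e)(v^\top e)|\ge\frac12$. Under the prior of Appendix C, $u^\top Cv=(u^\top e)(v^\top e)D_{00}$ is constant. Also $C$ is orthogonally similar to $\operatorname{diag}(D,0)$, so it inherits the class of $D$.

For large $q$ and $\kappa\in(0,1]$, put $c=\kappa\sqrt{q\Delta_q}$. We construct $D$ with $D_{00}=-c$ such that Lemma C.1 applies whenever $q\to\infty$ and $\kappa\to0$.

For $\mathscr R$, use Example 3.1 and Lemma C.4. In case (i), use Lemma C.2 with the single point $z_1=-\kappa q$ and mass $\mu_1=q^{-1/2}$; each part of (C.1) is immediate.

For $\mathscr N_\vartheta$ with $\vartheta\ge\pi/3$, we may reduce $\vartheta$ to at most $2\pi/5$. Take $\delta$, $\zeta_l$ and $\beta_l$ from Lemma C.3. Let $\mathcal M$ be the set of powers of two in $[q\delta,q\sqrt\delta]$, so that $|\mathcal M|\asymp\Delta_q$. For each $m\in\mathcal M$ and each $l$, place mass $c\beta_l/(m|\mathcal M|)$ at the point $-m\zeta_l$.

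There are $O(\log^3q)$ points. Their total mass is $\lesssim q^{-3/8}/\delta\le q^{-1/4}$, and $\sum\mu_i\operatorname{Re}z_i=-c$. Since $k_{mz}(t)=mk_z(mt)$,
$$\Big\|\sum\mu_ik_{z_i}\Big\|_2\lesssim\frac{c\,\delta}{|\mathcal M|}\sum_{m\in\mathcal M}m^{-1/2}\lesssim\sqrt\delta,\qquad\sum|z_i|^{1/2}\lesssim\sqrt q\,\delta^{1/4}\log^2(1/\delta).$$
For the remaining condition, write
$$\min(|z_i|,|z_j|)^2=|z_i||z_j|\exp\big(-\big|\log|z_i/z_j|\big|\big).$$
For fixed $l$ and $l'$, the exponential factor sums over $\mathcal M^2$ to $O(|\mathcal M|)$. Since $\sum\beta_l|\zeta_l|\lesssim1$, the second sum in (C.1) is $\lesssim c^2/|\mathcal M|\lesssim\kappa^2q$. So Lemma C.2 applies.

In every case, then, $\mathrm{TV}(\bar P_D,P_0)\to0$ along all sequences with $q\to\infty$ and $\kappa\to0$. By rotational invariance the distance does not depend on $u$ or $v$. Hence there are $q_0$ and $\kappa_0>0$, depending only on $\epsilon$ and $\vartheta$, such that it is at most $\epsilon$ when $q\ge q_0$ and $\kappa=\kappa_0$.

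For $q<q_0$, use the point mass at $C=-\epsilon ee^\top$, which belongs to every class. Its Kullback–Leibler divergence from $P_0$ is at most $\epsilon^2/4$, so Pinsker's inequality applies.

**(b).** By Lemma B.1, it remains to bound $|u^\top Cv|$ for accepted $C\in\mathscr C$. The singular value decomposition and the Cauchy–Schwarz inequality give
$$|u^\top Cv|^2\le u^\top(CC^\top)^{1/2}u\cdot v^\top(C^\top C)^{1/2}v .$$
In case (iii), $N_0\lesssim\sqrt q$, and Lemma B.3 bounds both factors by a multiple of $\sqrt{q\Delta_q}$.

In the other cases $C$ is normal, so $\mu=\mu^*$. It suffices to bound $\int x\,d\mu$, for $u$ and likewise for $v$.

In case (i), $\chi\asymp1$ and $b_5\lesssim q^{s-1/2}$. Lemmas B.2 and B.4 give
$$\int x\,d\mu\le\|C\|^{1-s}\int x^s\,d\mu\lesssim\sqrt q .$$

In case (ii), $\chi\asymp1/\log(3q)$ and $b_5\lesssim\log(3q)$. Also $N_0^{1-s}\lesssim\sqrt{N_0}\lesssim\sqrt q/\log^2(3q)$. By Lemma B.4,
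$$\int_{x<N_0}x\,d\mu\le N_0^{1-s}\int x^s\,d\mu\lesssim\sqrt q .$$
Lemma B.3 then gives $\int x\,d\mu\lesssim\sqrt{q\Delta_q}$. ∎

*Proof of Theorem 3.1.* **Upper bounds.** Use (3.5), with $\mathcal T$ from Theorem 3.3(b) for $\epsilon=\alpha$. For $\mathscr C=\{0\}$, use the functional of case (i) and put $\Delta_q=0$. Since $\omega>0$, both $\hat u$ and $\hat v$ are consistent.

By Lemma A.1 and the portmanteau theorem, the limiting non-coverage probability is at most the probability of the following event: $\mathcal T\le1$, and the limit in (3.4) has modulus at least
$$\kappa\sigma\sqrt{q(1-\omega^2+\omega^2\Delta_q)}.$$
If $P_C\{\mathcal T\le1\}\le\alpha$, this probability is at most $\alpha$. Otherwise $|u^\top Cv|\lesssim\sqrt{q\Delta_q}$, and $v^\top\bar H^{-1}v\lesssim q$ on $\{\mathcal T\le1\}$. The probability is then at most $\alpha$ once $\kappa$ is large. This proves (3.1). Condition (3.2), with the claimed order of $w$, follows from $P_0\{\mathcal T<1\}\ge1-\alpha$.

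**Lower bound from the bias.** Take the prior in Theorem 3.3(a) for $\epsilon=(1-3\alpha)/2$, and set
$$B=\Omega_{yz}\Omega_{zz}^{-1/2}C\,\Omega_{zz}^{-1/2}.\tag{D.1}$$
Then $\Psi=0$ in (A.1), so $Y^\perp$ is independent of $Z$ and its law is free of $C$. The mixture is therefore within $\epsilon$ of $\mathbb P_{0,0}$. Since $b_{ij}=\sigma\omega\,u^\top Cv$, Lemma A.2 gives
$$\mathcal W(\mathscr C)\gtrsim\sigma\omega\sqrt{q\Delta_q}.$$

**Lower bound with known unit roots.** Take $C=0$ and, for $\psi\in\mathbb R^q$,
$$B=(e_i^\top\Omega_\perp e_i)^{-1/2}\,\Omega_\perp e_i\,\psi^\top\Omega_{zz}^{-1/2}.$$
Then $b_{ij}=\sigma\sqrt{1-\omega^2}\,\psi^\top v$. Given $Z$, the model (A.1) is equivalent to observing $N(\psi,H^{-1})$, where $H=\int ZZ^\top$.

Compare the priors $N(0,\tau^2(I-vv^\top))$ and $N(cv,\tau^2(I-vv^\top))$ for $\psi$. Conditionally on $Z$, the two mixtures are Gaussian with a common variance. As $\tau\to\infty$, their Mahalanobis distance tends to $c(v^\top H^{-1}v)^{-1/2}$. By Pinsker's and Jensen's inequalities,
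$$\limsup_{\tau\to\infty}\mathrm{TV}\le\tfrac c2\{\mathbb E_0(v^\top H^{-1}v)^{-1}\}^{1/2}.$$

By rotational invariance, $(v^\top H^{-1}v)^{-1}$ is distributed as the residual sum of squares from regressing one Brownian motion on $q-1$ independent others. We bound it by choosing particular regression coefficients $\theta$.

Let $m=\max\{0,\lfloor(q-2)/2\rfloor\}$. Let $\theta$ be the shortest vector that fits the first $m$ Karhunen–Loève coefficients exactly. If $m=0$ then $\theta=0$. Otherwise, the mean of the inverse Wishart distribution gives $\mathbb E\|\theta\|^2=m/(q-2-m)\le1$. The remaining coefficients are independent of $\theta$, so
$$\mathbb E_0(v^\top H^{-1}v)^{-1}\le2\sum_{l>m}\frac1{\pi^2(l-\frac12)^2}\lesssim\frac1q .$$
We may therefore take $c\asymp\sqrt q$ in Lemma A.2. This gives
$$\mathcal W(\mathscr C)\ge\mathcal W(\{0\})\gtrsim\sigma\sqrt{q(1-\omega^2)}.$$
Together, the two lower bounds match the upper bounds. ∎

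*Proof of Theorem 3.2.* Take the prior in Theorem 3.3(a) for $\epsilon/2$, and define $B$ by (D.1). Let $b$ be the constant value of $b_{ij}$, so that $|b|\gtrsim\sigma\omega\sqrt{q\Delta_q}$. By Lemma A.2(a), a finite mixture of null laws has limiting distance less than $\epsilon$ from $\mathbb P_{n,0,0}$. This proves (b).

For (a), apply (3.4) with $C=0$, together with the bound on $\bar H^{-1}$ in Theorem 3.3(b). There is a $w\lesssim\sigma\sqrt{q(1-\omega^2)}$ such that, for every $B$,
$$\limsup_n\mathbb P_{n,B,0}\{n|\tilde a_{ij}-a_{ij}|>w\}\le\min(\alpha,\epsilon).$$
Reject when $|n(\tilde a_{ij}-a_{0,ij})-b|>w$. This test has level $\alpha$ over $\{0\}$. If $\kappa$ is large enough then $|b|>2w$, and its limiting power is at least $1-\epsilon$. ∎
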